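# Quadratic Programming in $\tilde O(\sqrt{n/p})$ Rounds of $p$ Linear Systems with a Common Matrix: A Monte Carlo Method and a Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

Strongly convex quadratic programs in $n$ nonnegative variables, and strongly monotone linear complementarity problems, are considered. In one round a method may solve exactly $p$ linear systems with a common coefficient matrix. A method with random right-hand sides is proposed. For $p$ between a logarithmic threshold and $n$, it reaches accuracy $\varepsilon$ with high probability in $O(\sqrt{n/p})$ rounds, up to logarithmic factors in $n$, $1/\varepsilon$, and the condition number. Solvable linear and convex quadratic programs are covered by regularization. It is also shown that every deterministic method that accesses the matrix only through such rounds needs $\Omega(\min\{n^{1/2}p^{-1/4},\,n/p\})$ of them, at polynomial condition number and accuracy. In this model, randomization therefore saves a polynomial factor whenever $p=n^{b}$ with $0<b<1$.

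## 1. Introduction

Stochastic programs with recourse lead to large convex quadratic programs, and the methods used for them spend most of their time on linear systems. Once a coefficient matrix has been factored, many right-hand sides can be processed simultaneously. This paper asks how many iterations such additional right-hand sides can save.

We consider the linear complementarity problem

$$x\ge 0,\qquad s=Gx-h\ge 0,\qquad x^Ts=0, \tag{1}$$

where $G\in R^{n\times n}$, $h\in R^n$, and $n\ge3$. For symmetric $G$, (1) is the Karush-Kuhn-Tucker (KKT) system of

$$\max\left\{-\tfrac12x^TGx+h^Tx \mid x\ge0\right\}, \tag{2}$$

which is the basic quadratic recourse problem. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the vector of ones, and $e_i$ for the unit vectors. Except in Corollary 12, the following hypothesis is in force.

*Assumption 1.* $u^TGu\ge\|u\|^2$ for all $u$, $\|G\|\le\kappa$ for a known $\kappa$, and $\|h\|\le1$.

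Then (1) has a unique solution $x^*$. All computations are in exact arithmetic.

*Definition 2.* In one *round of width $p$*, a method chooses one coefficient matrix and at most $p$ right-hand sides. It then receives the solution $u$ of each system, together with $Gu$. The matrix may be any $M+NG$, where $M,N\in R^{n\times n}$ are chosen by the method and $M+NG'$ is nonsingular for every symmetric positive definite $G'$. When $G$ is not symmetric, we use only products with $G$, matrices $G+D$ with $D$ positive diagonal, and their transposes.

This definition includes gradient evaluations, the KKT systems associated with a working set, and the Newton systems of interior-point methods.

Sequential system of linear equations methods [1, 2] replace a quadratic subproblem by a few systems with one matrix. Zhou, Su, and Jiang [3] combined four such systems per iteration with quasi-Monte-Carlo sampling for two-stage quadratic programs, and they raised the question of using parallel techniques. Their convergence results are asymptotic.

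The standard global bound is of order $\sqrt n\log(1/\varepsilon)$ iterations and is attained by path following [4, 5]. Corrector methods [6, 7] reuse a factorization for several right-hand sides, but to our knowledge they have not lowered the exponent $1/2$. Lee and Sidford [8] replaced $n$ by the rank of a linear program, and Vladu [9] obtained the exponent $1/3$ for M-matrices. Cohen, Lee, and Song [10] used sampling to make iterations cheaper without making them fewer. Parallel random queries accelerate nonsmooth optimization [11], with polynomial dependence on $1/\varepsilon$. Lower bounds are known for classes of interior-point methods [12] and for deterministic matrix-vector methods for matrix games [13].

Our results are as follows. Let $\varepsilon,\alpha\in(0,1)$, $L=\ln(n\kappa/\varepsilon)$, and $\Lambda=\ln(nL/\alpha)$.

(a) There is an absolute constant $C$ such that, for $C\Lambda\le p\le n$, our algorithm finds a point within distance $\varepsilon$ of $x^*$, with probability at least $1-\alpha$, in $O(\sqrt{n\Lambda/p}\,L)$ rounds of width $p$ (Theorem 11).

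(b) An iteration uses one matrix $G+D$. It solves $p$ systems whose right-hand sides are scaled random sign vectors, and then one more system. The remaining work is $O(np)$ operations.

(c) An analogous bound holds for approximate KKT points of solvable linear and convex quadratic programs (Corollary 12).

(d) For symmetric $G$, $\kappa=32n^2$, and $\varepsilon=1/(5n)$, a deterministic method that learns about $G$ only through rounds of width $p$ needs $\Omega(\min\{n^{1/2}p^{-1/4},n/p\})$ rounds (Theorem 17). In particular, no deterministic quasi-Monte-Carlo choice can replace the random vectors.

For example, at $p=n^{2/3}$ our algorithm takes $O(n^{1/6}\ln^{3/2}n)$ rounds on these problems. Deterministic methods need order $n^{1/3}$ rounds, which is enough to read all of $G$. These statements count rounds. We do not claim a reduction in total arithmetic or in parallel depth.

Several ingredients come from earlier work. The smoothing function below is that of [14], the underlying fixed-point map is the Peaceman-Rachford map [15], and the proximity measure is essentially the divergence used by Permenter [16]. The inner loop is regularized dual averaging [17]. The lower bound is a resisting-oracle argument [18] that uses the reweighting lemma of [19] and freezes coordinates as in [20].

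Section 2 states the algorithm. Section 3 proves its convergence. Section 4 counts its rounds and proves the deterministic lower bound, and Section 5 concludes.

## 2. Algorithm

For $q\in R^n$, the *central pair* of $q$ is the solution of

$$s=Gx+q,\qquad x>0,\qquad x_is_i=1\quad(i=1,\dots,n). \tag{3}$$

It exists and is unique, because the sum of $G$ and the subdifferential of $-\sum_i\ln x_i$ is maximal and strongly monotone.

Given $H\in[1,n]$, define

$$\theta=10^{-6},\qquad \rho=\frac{3H}{\theta},\qquad \delta=\sqrt{\frac{\theta H}{6n}},\qquad a=1+\frac1{\ln n},\qquad a'=1+\ln n,$$

$$K_0=\left\lceil\frac1\delta\ln\frac{2\kappa\sqrt n}{\delta}\right\rceil,\qquad K=K_0+\left\lceil\frac1\delta\ln\frac{3\sqrt n}{\delta\varepsilon}\right\rceil. \tag{4}$$

The exponents $a$ and $a'$ are conjugate. The algorithm follows the vectors

$$q^j=\begin{cases}e^{-\delta j}(\mathbf 1-G\mathbf 1),&0\le j<K_0,\\ -\delta e^{\delta(j-K_0)}h,&j\ge K_0,\end{cases}\qquad \bar q^k=\sum_{j\ge0}2^{-j-1}q^{k+j}. \tag{5}$$

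The central pair of $q^0$ is $(\mathbf 1,\mathbf 1)$. Each $\bar q^k$ is an explicit combination of $\mathbf 1-G\mathbf 1$ and $h$. In particular,

$$\bar q^K=-\tau h,\qquad \tau=\frac{\delta e^{\delta(K-K_0)}}{2-e^\delta}\ge\frac{3\sqrt n}{\varepsilon}. \tag{6}$$

Let $\psi(t)=\sqrt{1+t^2}$, and let $\operatorname{clip}(t)$ be the projection of $t$ onto $[-\theta,\theta]$. Both act componentwise on vectors.

*Algorithm 3.*

**(S.0) (Initialization)** Compute $G\mathbf 1$. Set $w=\mathbf 1$ and $k=0$.

**(S.1) (Random Systems)** Set $W=\operatorname{diag}(w)$. Draw $g^1,\dots,g^p$ independently and uniformly from $\{-1,1\}^n$, and solve

$$(G+W^{-2})^Tv^t=W^{-1}g^t,\qquad t=1,\dots,p. \tag{7}$$

**(S.2) (Inner Loop)** Set $\xi^0=0$. For $t=1,\dots,p$, compute

$$\zeta^t=\arg\max_{\|\zeta\|_a\le\rho}\left\{(\xi^{t-1})^T\zeta-t\theta\|\zeta\|_1-\frac{\ln n}{2\theta}\|\zeta\|_a^2\right\},\qquad y^t=\psi(\zeta^t), \tag{8}$$

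$$\sigma_t=(v^t)^T(2W^{-1}y^t-\bar q^k)-(g^t)^T(y^t+\zeta^t),\qquad \xi^t=\xi^{t-1}+\sigma_tg^t. \tag{9}$$

Let $\bar y$ and $\bar\zeta$ be the averages of the $y^t$ and of the $\zeta^t$.

**(S.3) (Correction System)** Solve

$$(G+W^{-2})\hat x=2W^{-1}\bar y-\bar q^k. \tag{10}$$

If $k=K$, return the positive part of $\hat x/\tau$.

**(S.4) (Update)** Set

$$\hat z=\bar\zeta+\operatorname{clip}(W^{-1}\hat x-\bar y-\bar\zeta),\qquad w_i^+=w_i\,(\psi(\hat z_i)+\hat z_i). \tag{11}$$

Replace $w$ by $w^+$ and $k$ by $k+1$, and go to (S.1).

*Remarks*

(a) The step $\delta$ is of order $\sqrt H$ times the classical short step. Over such a step, the large changes in the scaled solution have $\ell_1$ norm $O(H)$. The inner loop estimates them from one random measurement per system. The many small changes are recovered by (10).

(b) Problem (8) has a closed form. Put $\tilde\xi_i=\operatorname{sign}(\xi_i^{t-1})\max\{|\xi_i^{t-1}|-t\theta,0\}$. By Hölder's inequality,

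$$\zeta_i^t=\min\left\{\rho,\frac{\theta\|\tilde\xi\|_{a'}}{\ln n}\right\}\operatorname{sign}(\tilde\xi_i)\left(\frac{|\tilde\xi_i|}{\|\tilde\xi\|_{a'}}\right)^{\ln n},$$

with $\zeta^t=0$ if $\tilde\xi=0$. Thus (S.2) takes $O(np)$ operations, counting a real power as one operation, and makes no access to $G$.

(c) No attempt has been made to optimize the constants.

Since $\psi(t)+t>0$, the vector $w$ stays positive and the algorithm is well defined. Within iteration $k$, define the affine maps

$$X(y)=(G+W^{-2})^{-1}(2W^{-1}y-\bar q^k),\qquad Z(y)=W^{-1}X(y)-y,$$

and the residuals $r^t=Z(y^t)-\zeta^t$.

**Lemma 4.** *For all $y,y'\in R^n$,*

$$\|X(y)-X(y')\|^2+\|Z(y)-Z(y')\|^2\le\|y-y'\|^2. \tag{12}$$

*Moreover, $\sigma_t=(g^t)^Tr^t$, and, given $w$, the vectors $\zeta^t$ and $r^t$ depend only on $g^1,\dots,g^{t-1}$.*

*Proof.* Write $\Delta$ for the difference between the values at $y$ and $y'$. Then $\Delta y+\Delta Z=W^{-1}\Delta X$ and $\Delta y-\Delta Z=WG\Delta X$. Their inner product gives

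$$\|\Delta y\|^2-\|\Delta Z\|^2=\Delta X^TG\Delta X\ge\|\Delta X\|^2.$$

By (7), the first term of $\sigma_t$ equals $(g^t)^TW^{-1}X(y^t)$, so $\sigma_t=(g^t)^Tr^t$. The last claim follows by induction on $t$. □

## 3. Convergence

Let $(x^j,s^j)$ be the central pair of $q^j$. We measure progress against an average of all future central pairs:

$$(\bar x^k,\bar s^k)=\sum_{j\ge0}2^{-j-1}(x^{k+j},s^{k+j}),\qquad \Psi_k(w)=\sum_{i=1}^n\left[\frac12\left(\frac{\bar x_i^k}{w_i}+\bar s_i^kw_i\right)-1\right]. \tag{13}$$

The series converges, since (3) gives $\|x^j\|\le\sqrt n+\|q^j\|$ and $e^\delta<2$.

**Lemma 5.** *For every $k\ge0$, the following results hold.*

(a) $\bar s^k=G\bar x^k+\bar q^k$, $\ \bar x_i^k\bar s_i^k\ge1$ *for all $i$, and* $(\bar x^k)^T\bar s^k\le n+\theta H$.

(b) $\Psi_0(\mathbf 1)\le H$.

(c) $\Psi_{k+1}(w)\le2\Psi_k(w)$ *for all $w>0$.*

*Proof.* For $i<j$, put $m=j-i$ and

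$$d_{ij}=(x^i)^Ts^j+(x^j)^Ts^i-2n=-(x^i-x^j)^T(s^i-s^j).$$

If both indices belong to the same case of (5), then $q^j=\lambda q^i$ with $\lambda=e^{\pm\delta m}$. Monotonicity gives $(\lambda x^i-x^j)^T(\lambda s^i-s^j)\ge0$, that is, $d_{ij}\le2n(\cosh(\delta m)-1)$.

If $i<K_0\le j$, then $\|q^i\|,\|q^j\|\le\delta e^{\delta m}$, and so

$$d_{ij}\le-\|x^i-x^j\|^2+\|x^i-x^j\|\,\|q^i-q^j\|\le\tfrac14\|q^i-q^j\|^2\le\delta^2e^{2\delta m}.$$

Since $\delta\le1/10$, in both cases $d_{ij}\le n\delta^2m^2e^{m/5}$. Also $\sum_{m\ge1}m^22^{-m}e^{m/5}<17$. Therefore

$$(\bar x^k)^T\bar s^k-n=\sum_{0\le i<j}2^{-i-j-2}d_{k+i,k+j}\le\tfrac{17}{3}n\delta^2\le\theta H,$$

$$\Psi_0(\mathbf 1)=\sum_{m\ge1}2^{-m-2}d_{0m}\le\tfrac{17}4n\delta^2\le H.$$

The other claims in (a) follow from linearity and the Cauchy-Schwarz inequality. For (c), note that $(\bar x^k,\bar s^k)$ is the midpoint of $(x^k,s^k)$ and $(\bar x^{k+1},\bar s^{k+1})$, and that $x_i^k/w_i+s_i^kw_i\ge2$. □

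The next lemma is the usual estimate for dual averaging [17].

**Lemma 6.** *For every $\zeta^\circ$ with $\|\zeta^\circ\|_a\le\rho$,*

$$\sum_{t=1}^p\left[\sigma_t(g^t)^T(\zeta^\circ-\zeta^t)+\theta\|\zeta^t\|_1-\theta\|\zeta^\circ\|_1\right]\le\frac{\rho^2\ln n}{2\theta}+4\theta\sum_{t=1}^p\sigma_t^2. \tag{14}$$

*Proof.* Let $F_t$ be the objective in (8). For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$ [21]. Hence $F_t$ is $(1/\theta)$-strongly concave in that norm.

Let $m_t$ be the maximum of $F_t(\zeta)+\sigma_t(g^t)^T\zeta$ over $\|\zeta\|_a\le\rho$, and let $m_0=0$. Since $\|g^t\|_{a'}\le e$ and $e^2/2<4$,

$$m_t\le F_t(\zeta^t)+\sigma_t(g^t)^T\zeta^t+4\theta\sigma_t^2,\qquad F_t(\zeta^t)\le m_{t-1}-\theta\|\zeta^t\|_1.$$

Sum over $t$, and use $m_p\ge(\xi^p)^T\zeta^\circ-p\theta\|\zeta^\circ\|_1-\rho^2\ln n/(2\theta)$. □

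We also need a scalar inequality. Put $\ell(t)=\min\{t^2,|t|\}$. Then $\ell(t)\le3(\psi(t)-1)$ and $\ell(t+t')\le4\ell(t)+4t'^2$.

**Lemma 7.** *Let $y^\circ>0$ and $z^\circ$ be real numbers with $\gamma=(y^\circ)^2-(z^\circ)^2-1\ge0$. Put $f^\circ=\operatorname{clip}(z^\circ)$, $\zeta^\circ=z^\circ-f^\circ$, and $\beta=\gamma+\theta\ell(z^\circ)$. For real $\zeta$ and $|f|\le\theta$, let*

$$A=(\zeta-\zeta^\circ)^2-(\psi(\zeta)-y^\circ)^2,\qquad Q=\psi(\zeta+f)y^\circ-(\zeta+f)z^\circ-1.$$

*Then*

$$A+50\beta\ge0,\qquad Q\le300(A+50\beta)+12(f-f^\circ)^2. \tag{15}$$

*Proof.* By symmetry we may assume $z^\circ\ge0$. Note that $y^\circ\ge\psi(z^\circ)\ge\psi(\zeta^\circ)$.

*Case 1: $z^\circ\ge1$.* Put $B=\psi(\zeta)y^\circ-\zeta\zeta^\circ-1$, which is nonnegative. Then

$$A=2B-\gamma-\left((z^\circ)^2-(\zeta^\circ)^2\right)\ge2B-2\beta.$$

Let $b=\exp(\operatorname{arsinh}\zeta)$ and $b'=\exp(\operatorname{arsinh}(\zeta+f))$, so that $e^{-\theta}\le b'/b\le e^\theta$. We have

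$$2(Q+1)=\frac{y^\circ+z^\circ}{b'}+(y^\circ-z^\circ)b',\qquad 2(B+1)=\frac{y^\circ+\zeta^\circ}{b}+(y^\circ-\zeta^\circ)b.$$

Here $y^\circ+z^\circ\le e^\theta(y^\circ+\zeta^\circ)$ and $0<y^\circ-z^\circ\le y^\circ-\zeta^\circ$. Thus $Q+1\le e^{2\theta}(B+1)$. Since $\theta\le\beta$, we get $Q\le2B+3\theta\le A+5\beta$, and (15) follows.

*Case 2: $0\le z^\circ<1$.* Define

$$d(t,t')=\psi(t)\psi(t')-tt'-1=\psi(t')\left[\psi(t)-\psi(t')-\psi'(t')(t-t')\right].$$

We have $|\psi'|\le1$ and $0<\psi''\le1$, and $\psi''\ge5^{-3/2}$ on $[-2,2]$. It follows that

$$\tfrac1{23}\ell(t-t')\le d(t,t')\le3\ell(t-t')\qquad\text{for }|t'|\le1.$$

Put $\Delta=\zeta-\zeta^\circ$, $\pi=\psi(\zeta)-\psi(\zeta^\circ)$, $\eta_0=y^\circ-\psi(z^\circ)$, and $\eta=y^\circ-\psi(\zeta^\circ)$. Write $\pi_+$ and $\pi_-$ for the positive and negative parts of $\pi$.

We have $\eta_0\le\gamma/2$, $\eta_0^2\le\gamma$, and $0\le\eta_0\le\eta\le\eta_0+\theta z^\circ$. Hence $\eta^2\le2\beta$. Also $\pi_-\le\min\{|\Delta|,1\}\le\sqrt{\ell(\Delta)}$, so $2\pi_-\eta\le\ell(\Delta)/23+23\eta^2$. Therefore

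$$A=2d(\zeta,\zeta^\circ)+2\pi\eta-\eta^2\ge\tfrac1{23}\ell(\Delta)+2\pi_+\eta-48\beta.$$

On the other hand, $\psi(\zeta+f)\le\pi_++2$, and so

$$Q=d(\zeta+f,z^\circ)+\psi(\zeta+f)\eta_0\le12\ell(\Delta)+12(f-f^\circ)^2+\pi_+\eta+\gamma.$$

The last two displays imply (15). □

A product of two sub-Gaussian variables is subexponential. We use this fact in the following form.

**Proposition 8** (see [22, Sections 2.6 and 2.7]). *There is an absolute constant $C_1\ge1$ with the following property. If $g$ is uniform on $\{-1,1\}^n$, $r,b\in R^n$, $\lambda\ge0$, and $\lambda\|r\|\|b\|\le1/C_1$, then*

$$E\exp\left(\lambda\left[r^Tb-(g^Tr)(g^Tb)\right]\right)\le\exp\left(C_1\lambda^2\|r\|^2\|b\|^2\right).$$

Put $C_0=225C_1/\theta^4$.

**Lemma 9.** *Suppose that $\Psi_k(w)\le H$ at the start of iteration $k$, and that $p\ge C_0H\Lambda_0$ for some $\Lambda_0\ge\ln n$. Then, with conditional probability at least $1-e^{-\Lambda_0}$, the vectors given by (10) and (11) satisfy*

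$$\Psi_k(w^+)\le H/2,\qquad\|\hat x-\bar x^k\|^2\le H. \tag{16}$$

*Proof.* Put

$$y^\circ=\tfrac12(W^{-1}\bar x^k+W\bar s^k),\qquad z^\circ=\tfrac12(W^{-1}\bar x^k-W\bar s^k).$$

Then $X(y^\circ)=\bar x^k$ and $Z(y^\circ)=z^\circ$. Define $\gamma_i$, $f_i^\circ$, $\zeta_i^\circ$, $\beta_i$, and $A_i(\cdot)$ componentwise as in Lemma 7.

By Lemma 5(a), $\gamma_i=\bar x_i^k\bar s_i^k-1\ge0$ and $\sum_i\gamma_i\le\theta H$. Furthermore $\|y^\circ-\mathbf 1\|_1=\Psi_k(w)\le H$, so $\sum_i\ell(z_i^\circ)\le3H$. Consequently,

$$\|f^\circ\|^2\le3H,\qquad\|\zeta^\circ\|_1\le\rho,\qquad\sum_i\beta_i\le4\theta H. \tag{17}$$

Apply (12) to $y^t$ and $y^\circ$, and expand $Z(y^t)-z^\circ=(r^t-f^\circ)+(\zeta^t-\zeta^\circ)$. Since $(f^\circ)^T\zeta^\circ=\theta\|\zeta^\circ\|_1$ and $(f^\circ)^T\zeta^t\le\theta\|\zeta^t\|_1$, we obtain

$$\|X(y^t)-\bar x^k\|^2+\|r^t-f^\circ\|^2+\sum_iA_i(\zeta_i^t)\le2R_t, \tag{18}$$

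where $R_t=(r^t)^T(\zeta^\circ-\zeta^t)+\theta\|\zeta^t\|_1-\theta\|\zeta^\circ\|_1$.

Next we bound $\sum_tR_t$. Put $b^t=\zeta^\circ-\zeta^t-4\theta r^t$. By (12), (17), and $\|\zeta^t\|\le\rho$,

$$\|r^t\|\le\|y^t-y^\circ\|+\|z^\circ-\zeta^t\|\le(\rho+H)+(2\rho+\sqrt{3H})\le4\rho,\qquad\|b^t\|\le3\rho.$$

Take $\lambda=\theta/(12C_1\rho^2)$. By Lemma 4 and Proposition 8,

$$\exp\left(\lambda\sum_{j\le t}\left[(r^j)^Tb^j-\sigma_j(g^j)^Tb^j-\theta\|r^j\|^2\right]\right)$$

is a supermartingale in $t$. By Markov's inequality, with probability at least $1-e^{-\Lambda_0}$ the sum in the exponent is at most $\Lambda_0/\lambda$ at $t=p$. Adding (14) to this inequality gives

$$2\sum_tR_t\le10\theta\sum_t\|r^t\|^2+\frac{25C_1\rho^2\Lambda_0}{\theta}\le20\theta\sum_t\|r^t-f^\circ\|^2+61\theta Hp. \tag{19}$$

In the second step we used $\|r^t\|^2\le2\|r^t-f^\circ\|^2+6H$ and the hypothesis on $p$.

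The sampling error in (19) is absorbed by the second term of (18). We now average (18) over $t$. The maps $X$ and $Z$ are affine, and $A_i(\zeta)=2y_i^\circ\psi(\zeta)-2\zeta_i^\circ\zeta+\text{const}$ is convex. With $\bar r=Z(\bar y)-\bar\zeta$, it follows from (17) and (19) that

$$\|\hat x-\bar x^k\|^2+\tfrac12\|\bar r-f^\circ\|^2+\sum_i\left(A_i(\bar\zeta_i)+50\beta_i\right)\le261\theta H. \tag{20}$$

All terms on the left are nonnegative by Lemma 7. This proves the second part of (16).

Finally, $\hat z=\bar\zeta+\operatorname{clip}(\bar r)$ and $\|\operatorname{clip}(\bar r)-f^\circ\|\le\|\bar r-f^\circ\|$. By (11), (15), and (20),

$$\Psi_k(w^+)=\sum_i\left[\psi(\hat z_i)y_i^\circ-\hat z_iz_i^\circ-1\right]\le300\cdot261\,\theta H\le H/2.\qquad\square$$

**Theorem 10.** *Let Assumption 1 hold and let $p\ge C_0H\ln(n(K+1)/\alpha)$. With probability at least $1-\alpha$, Algorithm 3 returns a nonnegative point within distance $\varepsilon$ of $x^*$.*

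*Proof.* Use Lemma 9 with $\Lambda_0=\ln(n(K+1)/\alpha)$. By Lemma 5(b), its hypothesis holds at $k=0$. By Lemma 5(c), conclusion (16) at iteration $k$ gives the hypothesis at iteration $k+1$. Hence (16) holds for all $k\le K$ with probability at least $1-\alpha$.

Put $x=\bar x^K/\tau$ and $s=\bar s^K/\tau$. By (6), $s=Gx-h$, and both vectors are nonnegative. With $s^*=Gx^*-h$,

$$\|x-x^*\|^2\le(x-x^*)^T(s-s^*)\le x^Ts\le2n/\tau^2.$$

Therefore $\|\hat x/\tau-x^*\|\le(\sqrt H+\sqrt{2n})/\tau\le\varepsilon$. Taking the positive part does not increase this distance. □

## 4. Rate of Convergence

We first count the rounds of Algorithm 3. Recall that $L=\ln(n\kappa/\varepsilon)$ and $\Lambda=\ln(nL/\alpha)$.

**Theorem 11.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $C\Lambda\le p\le n$, and take $H=p/(C\Lambda)$. Then Algorithm 3 uses*

$$O\left(\sqrt{\frac{n\Lambda}{p}}\;L\right) \tag{21}$$

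*rounds of width $p$. With probability at least $1-\alpha$, its output is within distance $\varepsilon$ of $x^*$.*

*Proof.* For every $H\in[1,n]$, (4) gives $K+1=O(\sqrt{n/H}\,L)$. Hence $\ln(n(K+1)/\alpha)=O(\Lambda)$, with a constant independent of $H$, and Theorem 10 applies when $C$ is large enough. There is one round in (S.0), and there are two in each iteration. □

**Corollary 12.** *Suppose only that $u^TGu\ge0$ for all $u$, that $\|G\|,\|h\|\le1$, and that (1) has a solution of norm at most a known $R\ge1$. Then a point $x\ge0$ with $\|\min\{x,Gx-h\}\|\le\varepsilon$ can be found with the probability and the number of rounds in Theorem 11, where now $L=\ln(nR/\varepsilon)$ and the absolute constants are adjusted.*

*Proof.* Let $x^\circ$ be that solution and put $\mu=\varepsilon/(2R)$. Let $x^\mu$ solve (1) with $G+\mu I$ in place of $G$. Complementarity and monotonicity give $\mu(x^\mu-x^\circ)^Tx^\mu\le0$, so $\|x^\mu\|\le R$.

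The matrix $(G+\mu I)/\mu$ satisfies Assumption 1 with $\kappa=1+1/\mu$, and the corresponding solution is $\mu x^\mu$. Theorem 11 with accuracy $\mu\varepsilon/4$ therefore yields $x\ge0$ with $\|x-x^\mu\|\le\varepsilon/4$. Its residual is at most $2\|x-x^\mu\|+\mu\|x^\mu\|\le\varepsilon$. □

After free variables are split and the data are scaled, the KKT conditions of a solvable linear or convex quadratic program have this form. This includes the sampled two-stage programs of [3] when the first-stage cost is convex quadratic, the constraints are linear, and the sample weights are nonnegative.

We now turn to deterministic methods. The aim is to answer their systems so that an unknown subspace $V$ may still contain a positive vector, while $V^\perp$ may also still contain one. The next lemma is a form of the reweighting lemma of [19].

**Lemma 13.** *Let $F\subset\{1,\dots,n\}$, let $\mathcal C\subset R^n$ be a subspace of dimension at most $d$, and let $\eta>0$. For all but at most $d/\eta$ indices $i\in F$, there is a vector $\pi$ supported in $F$ such that*

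$$e_i-\pi\perp\mathcal C,\qquad\|\pi\|_\infty\le\eta,\qquad\|\pi\|^2\le\eta.$$

*Proof.* Let $c_j^T$ be the rows of an $n\times d$ matrix whose columns span $\mathcal C$. For $\mu>0$, minimize

$$\ln\det S-\eta\sum_{j\in F}\ln\lambda_j,\qquad S=\mu I+\sum_{j\in F}\lambda_jc_jc_j^T,$$

over $\lambda\in(0,1]^F$. The minimum is attained. At a minimizer, $\lambda_jc_j^TS^{-1}c_j\le\eta$ for all $j$, with equality when $\lambda_j<1$. These numbers sum to at most $d$, so at most $d/\eta$ weights are smaller than one.

If $\lambda_i=1$, put $\pi_j=\lambda_jc_j^TS^{-1}c_i$ for $j\in F$. The Cauchy-Schwarz inequality gives $|\pi_j|\le\eta$. Moreover,

$$\|\pi\|^2\le c_i^TS^{-1}(S-\mu I)S^{-1}c_i\le\eta,\qquad\Big\|c_i-\sum_j\pi_jc_j\Big\|^2=\|\mu S^{-1}c_i\|^2\le\mu\eta.$$

Let $\mu\to0$ along a sequence on which the set $\{i\mid\lambda_i=1\}$ is constant and the vectors $\pi$ converge. □

For a positive integer $m$, put $T_m=n/(256m)$ and $\eta_m=64m/n$. For $0\le j\le m$, call a vector *$(m,j)$-regular* if it can be written as

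$$x=\mathbf 1+T_m(e_{i_1}+\dots+e_{i_j})-E,\qquad\|E\|_\infty\le\tfrac12,\quad\|E\|^2\le jT_m,$$

where repeated indices are allowed. Such a vector satisfies

$$x\ge\tfrac12\mathbf 1,\qquad\|x\|\le2n. \tag{22}$$

**Lemma 14.** *Let $x$ be $(m,j)$-regular with $j<m$, and let $\dim\mathcal C<8m$. For at least $3n/4$ indices $i$, there is a vector $e_i-\pi\perp\mathcal C$ with $\|\pi\|_\infty\le\eta_m$ and $\|\pi\|^2\le\eta_m$ such that $x+T_m(e_i-\pi)$ is $(m,j+1)$-regular.*

*Proof.* The set $F=\{i\mid|E_i|\le1/4\}$ omits at most $16\|E\|^2\le n/16$ indices. Apply Lemma 13 to $F$ and $\mathcal C+\operatorname{span}\{E\}$, with $\eta=\eta_m$. At most $n/8$ further indices are lost.

Since $T_m\eta_m=1/4$ and $\pi$ is supported in $F$, we have $\|E+T_m\pi\|_\infty\le1/2$. Also $E^T\pi=E_i\le1/4$. Hence $\|E+T_m\pi\|^2\le\|E\|^2+T_m/2+T_m/4\le(j+1)T_m$. □

We call the vectors $e_i-\pi$ of Lemma 14 *extensions* of $x$ at $i$.

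Fix $\kappa=32n^2$. For a subspace $V$, let $G_V=P_V+\kappa P_{V^\perp}$, where $P$ denotes orthogonal projection.

**Lemma 15.** *Let $(M,N)$ be as in Definition 2, and put $D=(M+\kappa N)^{-1}(M+N)$. Then $u^TDu>0$ for all $u\ne0$. If $u'\in V$, $u''\in V^\perp$, and*

$$Du'+u''=(M+\kappa N)^{-1}v, \tag{23}$$

*then $u=u'+u''$ solves $(M+NG_V)u=v$, and $G_Vu=u'+\kappa u''$.*

*Proof.* The matrix $M+\kappa N$ is nonsingular by Definition 2, and the second claim follows by substitution.

Suppose that $z\ne0$ and $z^TDz\le0$. Put $u=z-Dz$ and $g=z-\kappa Dz$. Then $Mu+Ng=0$ and $u^Tg>0$. The matrix $G'=I-uu^T/\|u\|^2+gg^T/(u^Tg)$ is symmetric positive definite and maps $u$ to $g$. Thus $M+NG'$ is singular, which is a contradiction. □

Fix an integer $k$ with

$$1\le k\le2^{-9}\min\{n^{1/2}p^{-1/4},\,n/p\}. \tag{24}$$

A *state at time $j$* consists of orthogonal subspaces $\mathcal A,\mathcal B$ and vectors $x,s$ with the following properties.

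(i) $\dim\mathcal A\le j$ and $\dim\mathcal B\le jp$.

(ii) $x$ is $(kp,jp)$-regular and $s$ is $(k,j)$-regular.

(iii) $x\perp\mathcal B$, $s\perp\mathcal A$, and $x^Ts=n$.

**Lemma 16.** *Let a state at time $j<k$ be given. Let $D$ satisfy $u^TDu>0$ for $u\ne0$, and let $v^1,\dots,v^p\in R^n$. Then there is a state at time $j+1$ with $\mathcal A^+\supset\mathcal A$, $\mathcal B^+\supset\mathcal B$, and $v^t\in D\mathcal A^++\mathcal B^+$ for every $t$.*

*Proof.* Write $\|u\|_D^2=u^TDu$, and put

$$\mathcal C=\mathcal B+\operatorname{span}\{v^1,\dots,v^p,s\}+D(\mathcal A+\operatorname{span}\{x\}).$$

Then $\dim\mathcal C\le3kp$. We extend $s$ once and $x$ a total of $p$ times.

By Lemma 14, $s$ has extensions $c^i\perp\mathcal A+\operatorname{span}\{x\}$ for all $i$ in a set $J$ with $|J|\ge3n/4$. Put

$$\nu=\max\{(c^i)^Tu\mid i\in J,\ u\perp\mathcal C,\ \|u\|_D\le1\}.$$

Consider any vector $u=e_i-\pi\perp\mathcal C$ with $i\in J$, $\|\pi\|_\infty\le\eta_{kp}$, and $\|\pi\|^2\le\eta_{kp}$. By (24),

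$$\nu\|u\|_D\ge(c^i)^Tu\ge1-3\eta_{kp}\ge\tfrac12. \tag{25}$$

Such vectors exist by Lemma 14, because two index sets of size at least $3n/4$ intersect. Hence $\nu>0$. Choose $c=c^i$ attaining the maximum, and choose $r\perp\mathcal C$ with $c^Tr=1$ and $\|r\|_D=1/\nu$.

Now apply Lemma 14 successively $p$ times, starting from $x$. Choose extensions $d^1,\dots,d^p$ at indices in $J$ such that $d^t$ is orthogonal to $\mathcal C$ and to the four vectors

$$c,\qquad Dr,\qquad D^Tr,\qquad(D+D^T)(d^1+\dots+d^{t-1}).$$

This is possible because $3kp+4<8kp$. Put $d=T_{kp}\sum_td^t$ and $\sigma=n/T_k=256k$. By (25) and (24),

$$\|d\|_D^2\ge\frac{T_{kp}^2\,p}{4\nu^2}\ge4\sigma^2\|r\|_D^2.$$

Hence there is $\lambda\in[0,1/2]$ with

$$\lambda(1-\lambda)\|d\|_D^2=\sigma^2\|r\|_D^2. \tag{26}$$

Define

$$z=x+\lambda d-\sigma r,\qquad\mathcal A^+=\mathcal A+\operatorname{span}\{z\},\qquad x^+=x+d,\qquad s^+=s+T_kc.$$

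Since $D$ is positive definite on $\mathcal A^+$, for each $t$ there is $u^t\in\mathcal A^+$ such that $b^t=v^t-Du^t\perp\mathcal A^+$. Put $\mathcal B^+=\mathcal B+\operatorname{span}\{b^1,\dots,b^p\}$. Since $z\perp\mathcal B$, the new subspaces are orthogonal. Properties (i) and (ii) hold by construction.

It remains to check (iii). We have $s\perp d,r$ and $c\perp x,d$. Therefore $(x^+)^Ts^+=n$ and $z^Ts^+=n-\sigma T_k=0$. Since $s,c\perp\mathcal A$, this gives $s^+\perp\mathcal A^+$.

Clearly $x^+\perp\mathcal B$. Write $u^t=u+\omega(\lambda d-\sigma r)$ with $u\in\mathcal A+\operatorname{span}\{x\}$ and $\omega\in R$. The vector $x^+-z=(1-\lambda)d+\sigma r$ is orthogonal to $\mathcal C$, and hence to $v^t$ and $Du$. Since $z\perp b^t$,

$$(x^+)^Tb^t=(x^+-z)^Tb^t=-\omega\left((1-\lambda)d+\sigma r\right)^TD(\lambda d-\sigma r).$$

The right side vanishes by (26) and $d^TDr=r^TDd=0$. Thus $x^+\perp\mathcal B^+$. □

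**Theorem 17.** *Let $h=\mathbf 1/\sqrt n$ and let $k$ satisfy (24). Consider a deterministic method whose only access to $G$ consists of at most $k$ rounds of width $p$. Its other computations are unrestricted. Then there is a symmetric $G$ with $I\preceq G\preceq32n^2I$ for which its output is at distance at least $1/(4n)$ from the solution of (2).*

*Proof.* Start from $\mathcal A=\mathcal B=\{0\}$ and $x=s=\mathbf 1$. In each round, bring the systems into the form (23) and apply Lemma 16. This gives solutions of (23) with $u'\in\mathcal A^+$ and $u''\in\mathcal B^+$. Answer with $u'+u''$ and $u'+\kappa u''$.

Let $(\mathcal A,\mathcal B,x,s)$ be the final state. By Lemma 15, all answers are correct for every $G_V$ with $\mathcal A\subset V\subset\mathcal B^\perp$. Hence the method returns the same point for $V_0=\mathcal A$ and for $V_1=\mathcal A+\operatorname{span}\{x\}$. Let $x_0^*$ and $x_1^*$ be the two solutions. By (1), $(x_i^*)^TG_{V_i}x_i^*=h^Tx_i^*$, and the optimal value of (2) is $h^Tx_i^*/2$.

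For $V_1$, maximizing (2) along the ray through the positive vector $x$ gives

$$h^Tx_1^*\ge\frac{(h^Tx)^2}{\|x\|^2}\ge\frac1n.$$

For $V_0$, we have $s\perp V_0$, and (22) gives

$$h^Tx_0^*\le\frac{2}{\sqrt n}s^Tx_0^*\le4\sqrt n\,\|P_{V_0^\perp}x_0^*\|\le4\sqrt{\frac{n\,h^Tx_0^*}{\kappa}}.$$

Thus $h^Tx_0^*\le16n/\kappa=1/(2n)$. It follows that $\|x_1^*-x_0^*\|\ge1/(2n)$, so the output is at distance at least $1/(4n)$ from one of the two solutions. □

**Corollary 18.** *Fix $0<b<1$ and let $p=\lceil n^b\rceil$. Consider problem (2) with symmetric $G$, $I\preceq G\preceq32n^2I$, $\|h\|\le1$, and accuracy $\varepsilon=1/(5n)$, where $G$ is accessed only through rounds of width $p$. As $n\to\infty$, the following results hold.*

(a) *Algorithm 3 succeeds with probability at least $1-1/n$ in $O(n^{(1-b)/2}\ln^{3/2}n)$ rounds.*

(b) *If $b\le2/3$, every deterministic method needs $\Omega(n^{1/2-b/4})$ rounds.*

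(c) *If $b\ge2/3$, the deterministic complexity is $\Theta(n^{1-b})$ rounds.*

*Proof.* Apply Theorems 11 and 17. For the upper bound in (c), the choice $M=I$, $N=0$ reveals $p$ columns of $G$ per round. □

## 5. Conclusion

We have shown that $p$ random right-hand sides for one coefficient matrix lengthen the step of a path-following method by a factor $\sqrt p$, up to a logarithmic factor. A deterministic method with the same access can improve on $\sqrt n$ rounds by at most a factor of order $p^{1/4}$ when $p\le n^{2/3}$. For larger $p$, it is no faster, up to a constant, than reading the matrix. For the choice of right-hand sides, Monte Carlo sampling is thus polynomially stronger than any deterministic rule when $p=n^b$ with $0<b<1$.

Three questions remain. We have not proved that $\sqrt{n/p}$ is optimal among randomized methods. We do not know whether $n^{1/2}p^{-1/4}$ can be attained deterministically for $1\ll p\ll n^{2/3}$. Finally, Theorem 17 requires a common matrix within each round, and it would be useful to extend it to $p$ different matrices.
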